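\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\Omgtilde}{\widetilde{\Omega}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{On Learning Sparsely Used Dictionaries from\\ Arbitrary Patterns of Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

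\begin{abstract}
Missing entries tend to come in bands and bursts, and many pairs of coordinates may never be seen together. We ask which patterns still allow a dictionary to be learned. For a Gaussian dictionary and \emph{every} distribution of masks, the answer is governed by one minimum-cut parameter $L^*$. We give an algorithm that uses $\exp(\Otilde(L^*))$ samples and time. Under a mild smoothness condition on the samples, every estimator needs $\exp(\Omgtilde(L^{*2/3}))$ samples. This characterizes the patterns that are learnable from quasi-polynomially many samples, and shows that all of them are learnable in quasi-polynomial time. For example, $s\ge2$ random entries per sample suffice exactly when there are $\Otilde(n^{s-1})$ atoms in dimension $n$. We also give a polynomial-time algorithm for all connected patterns of masks of size $n^{\Omega(1)}$, even if masks overlap in only one coordinate. For contiguous windows, we prove that this size is necessary. No sample has to be fully observed.
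\end{abstract}

\section{Introduction}

\subsection{Motivation}

In dictionary learning one observes vectors $Ax\in\R^n$ with sparse random codes $x\in\R^m$, and seeks the $m$ columns (atoms) of $A$. Nguyen, Soni and Hegde~\cite{NSH} gave a provable algorithm for the case in which each sample is seen only on a subset of its coordinates, called its \emph{mask}. They assume that entries are revealed independently, and they need $\Otilde(m)$ additional complete samples.

The applications that motivate the problem look different. A hyperspectral image loses whole bands~\cite{Xing}, and a glucose monitor drops out for whole stretches of time~\cite{NS}. A data set merged from several instruments contains only a few distinct masks. In such data most entries of the covariance matrix may be impossible to estimate directly, however many samples are collected. This leads to the question:
\begin{quote}
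\emph{For which patterns of missing entries can the dictionary be learned, and at what cost?}
\end{quote}

Low-rank models suggest a pessimistic answer. Suppose each sample is seen on one of two bands that share a single coordinate, and that $x$ is a standard Gaussian vector. Apply to the rows of $A$ in the second band any orthogonal map that fixes the shared row. The law of the data is unchanged, so the bands cannot be related to each other. We will see that for sparse codes one shared coordinate is enough.

\subsection{Our Contributions}

We allow any polynomial number of atoms, any sparsity $k\le m$, and additive noise. The masks have an arbitrary distribution and are independent of the values.

\textbf{1. A characterization for all patterns.} Give a set $T$ of coordinates the weight $L^{|T|}$ if it is observed jointly with probability at least $e^{-L}$, and weight zero otherwise. Let $L^*$ be the least $L$ for which this weighted hypergraph has minimum cut at least $m$.

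\begin{Theorem}[Informal, all patterns]
For every mask distribution, a Gaussian dictionary can be learned with $\exp(\Otilde(L^*))$ samples and time, and $\exp(\Omgtilde(L^{*2/3}))$ samples are necessary. Hence quasi-polynomial sample complexity, quasi-polynomial time, and $L^*\le\polylog(n)$ are equivalent.
\end{Theorem}

In particular, two random entries per sample suffice for an overcomplete dictionary with $O(n)$ atoms, and three suffice for $n^2$ atoms. By comparison, there is evidence that decomposing a fully known random tensor of order three is hard beyond rank $n^{3/2}$~\cite{Wein}.

\textbf{2. Polynomial time, and a tight exponent for bands and bursts.} For the patterns that arise in the applications above we obtain a finer answer.

\begin{Theorem}[Informal, polynomial time]
Suppose that masks with $n^{\Omega(1)}$ entries cross every cut with inverse-polynomial probability. Then every slightly perturbed dictionary can be learned in polynomial time. For a Gaussian dictionary seen through windows of length $w$, the optimal sample size and time are both $n^{\Theta(\log n/\log w)}$.
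\end{Theorem}

The lower bounds assume some noise or, in the noiseless case, Gaussian coefficients and enough of them. A condition of this kind is needed, since a noiseless sample with a single $\pm1$ coefficient displays the entries of an atom directly. Table~\ref{tbl} lists the consequences.

\begin{table}[ht]
\centering
\caption{Guarantees for different patterns. Only the first row uses complete samples.}\label{tbl}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Reference & Masks & Guarantee\\ \hline\hline
\cite{NSH} & independent entries, rate $\rho$ & polynomial, $m=O(n)$, $k\lesssim\rho\sqrt n/\log n$\\ \hline\hline
Cor.~\ref{cor:dich} & arbitrary & quasi-polynomial iff $L^*\le\polylog(n)$\\
Cor.~\ref{cor:dich} & $s\ge2$ random entries & quasi-polynomial iff $m\le\Otilde(n^{s-1})$\\
Cor.~\ref{cor:dich} & a random edge of a graph & quasi-polynomial iff edge connectivity $\Omgtilde(m)$\\
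Cor.~\ref{cor:poly} & connected, size $n^{\Omega(1)}$ & polynomial\\
Cor.~\ref{cor:poly} & three random entries & polynomial, $m=O(n)$\\
Thm.~\ref{thm:windows} & windows of length $w$ & $n^{\Theta(\log n/\log w)}$\\ \hline
\end{tabular}
\end{table}

For general patterns we do not close the gap between the exponents $2/3$ and $1$, and we do not separate polynomial from quasi-polynomial complexity. We also do not improve the sample bound of~\cite{NSH} in the setting where it applies.

\subsection{Techniques}

Samples that reveal a set $T$ give the low-order moments of the cloud of atoms projected on $T$. Moments of degree about $L$ show this cloud at resolution $1/L$, that is, in about $L^{|T|}$ cells. When $T$ is small there are far fewer cells than atoms, and the cloud cannot be recovered.

A few of its points can be recovered nevertheless, namely those far out in the Gaussian tail, where the cells are nearly empty. Our main observation is that \emph{every atom is such an outlier on some sets $T$}. Under the cut condition, the sets on which a given atom stands out connect all $n$ coordinates. This is a percolation statement with strong dependence, because overlapping sets share entries. We prove it by a sequence of exponential races. The algorithm then extracts these short fragments and assembles them by matching their values on shared coordinates.

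For the converse, flip the signs of some atoms on one side of a cut. Only moments that cross the cut can notice. If there are too few of them, exponentially many sign patterns give almost the same data.

\subsection{Relation to Prior Work}

The closest work is~\cite{NSH}. The methods of~\cite{Xing,NS} accept structured masks but have no global recovery guarantee. Aghagolzadeh and Radha~\cite{AR} use a block of measurements common to all samples. Hazan and Ma~\cite{HM} reconstruct data from uniformly sampled entries without identifying atoms. Tachella, Chen and Davies~\cite{TCD} study identifiability of signal sets from several measurement operators.

For low-rank matrices, deterministic sampling patterns are characterized in~\cite{PBN}, and subspace recovery from two random entries per sample is studied in~\cite{CLV,ZZNL}. Cruickshank et al.~\cite{CMNT} treat generic identifiability of partially observed symmetric tensors as a rigidity problem on hypergraphs. That theory concerns exact moments and does not give sample or time bounds.

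Several of our tools are known. Smoothed tensor methods for complete data appear in~\cite{BCMV,GVX,ABGRV}, and the local step of Section~\ref{sec:poly} is a version of them. Anderson et al.~\cite{ABGRV} also show that mixtures and ICA can be exponentially hard in low dimension. Mixture components are matched across projections in~\cite{KMV,HP}, where each projected mixture is learned in full. Our local test is a localizing matrix in the sense of Lasserre~\cite{Las}. Our connectivity lemma is a dependent analogue of the fact that independent edge sampling preserves the connectivity of a graph with a large minimum cut~\cite{Kar}. Moment matching is a standard route to lower bounds~\cite{WY}. To our knowledge, the cut characterization and the assembly of atoms from outliers of unresolvable projections are new.

\subsection{Organization}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:assembly} treats arbitrary patterns, Section~\ref{sec:poly} gives the polynomial-time algorithm, and Section~\ref{sec:lower} contains the lower bounds. The connectivity lemma is proved in the main text and the other results in the appendix.

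\section{Preliminaries}\label{sec:model}

\textbf{Notation.} We write $A_i$ for column $i$ of $A$, $A_{T,i}$ for its restriction to $T\subseteq[n]$, and $A_T$ for the submatrix with rows $T$. The norm $\norm\cdot$ is Euclidean or spectral, and $\norm\cdot_{\max}$ is the largest absolute entry. For a multi-index $\alpha\in\mathbb N^n$ of degree $|\alpha|$, define the \emph{power sum}
\[
P_\alpha=\sum_{i=1}^m A_i^\alpha,\qquad A_i^\alpha=\prod_a A_{ai}^{\alpha_a}.
\]
We fix a constant $K\ge1$. Implied constants and the constants $C,c>0$ may depend on $K$. The symbols $\Otilde,\Omgtilde$ hide powers of $\log n$, and \emph{quasi-polynomial} means $\exp(\polylog(n))$. ``With high probability'' (w.h.p.) means probability $1-o(1)$ over the dictionary and the samples. Time is counted in arithmetic operations.

\begin{Definition}[Closeness]
$\widehat A$ is $\varepsilon$-close to $A$ if $\norm{\widehat A-A}_{\max}\le\varepsilon$ after permuting the columns of $\widehat A$ and changing their signs.
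\end{Definition}

We always take $n^{-K}\le\varepsilon\le1$. A sample is a pair $(\Gamma,y_\Gamma)$, where $\Gamma\subseteq[n]$ is the mask and
\[
y=Ax+\sigma\xi,\qquad \xi\sim N(0,I_n).
\]
Given $A$, the samples are independent and identically distributed.

\begin{Assumption}\label{as:dict}
$n^{1/K}\le m\le n^K$, and the entries of $A$ are independent $N(0,1)$ variables.
\end{Assumption}

\begin{Assumption}
$x=\sum_{l=1}^k g_le_{i_l}$ with $1\le k\le m$. The indices $i_l$ are uniform in $[m]$. The $g_l$ are copies of a symmetric variable $g$ with $\E g^2=1$ and $\E|g|^j\le(K\sqrt j)^j$ for all $j\ge1$. All these variables and $\xi$ are independent. The law of $g$, the sparsity $k$ and the noise level $\sigma\in[0,n^K]$ are known.
\end{Assumption}

\begin{Assumption}
The mask is independent of $A$, $x$ and $\xi$. We write $\pi(T)=\Prob[T\subseteq\Gamma]$.
\end{Assumption}

Gaussian dictionaries are the main example in~\cite{NSH}; we scale the atoms to have norm about $\sqrt n$. Unlike~\cite{NSH}, we draw the support with replacement. Each entry of $Ax$ has variance about $k$.

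\begin{Definition}[Cuts]
A \emph{cut} is a set $S$ with $\emptyset\ne S\subsetneq[n]$. A set \emph{crosses} $S$ if it meets both $S$ and its complement. A family of sets is a \emph{connected cover} if every cut is crossed by one of its members.
\end{Definition}

Every connected cover contains one with fewer than $n$ members.

\begin{Definition}[Critical resolution]
For an integer $L\ge2$, let $\cF_L=\{T:\pi(T)\ge e^{-L}\}$ and
\[
\capa_L(S)=\sum_{T\in\cF_L,\ T\text{ crosses }S}L^{|T|}.
\]
The \emph{critical resolution} $L^*$ is the least $L$ such that $\capa_L(S)\ge m$ for all cuts $S$. It is infinite if there is no such $L$.
\end{Definition}

The family $\cF_L$ is closed under taking subsets, and $\capa_L$ is nondecreasing in $L$. Here are two examples.
\begin{itemize}
\item Let $\Gamma$ be a uniform $s$-subset, with $s\ge2$ fixed. Every cut is crossed by $\Omega(n^{s-1})$ masks, and singleton cuts attain this order. Thus $L^*=\Theta(\log n+(m/n^{s-1})^{1/s})$.
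\item Let $\Gamma$ be a uniform edge of a graph with edge connectivity $\lambda\ge1$. Then $L^*=\Theta(\log n+\sqrt{m/\lambda})$.
\end{itemize}

Our algorithms use the observed values only through the following lemma.

\begin{Lemma}\label{lem:moments}
Let $\norm A_{\max}\le n$, $D\ge2$ and $\eta,\zeta\in(0,1)$. Let $|\alpha|\le D$ be even. From $(nD)^{O(D)}/(\eta^2\zeta)$ samples whose masks contain $\supp\alpha$, one can estimate $P_\alpha$ within $\eta$ with probability $1-\zeta$. The time is polynomial in this number of samples.
\end{Lemma}

Put $R=2\sqrt{\log(mn)}$ and $\gamma=(mn)^{-2}$. A union bound shows that w.h.p.
\begin{equation}\label{eq:typical}
\norm A_{\max}\le R,\quad\text{and in each row $a$ the $2m$ numbers $\pm A_{ai}$ are at least $\gamma$ apart.}
\end{equation}

\section{An Assembly-Style Learning Algorithm}\label{sec:assembly}

Let $X_T=\{\pm A_{T,i}:i\in[m]\}$ be the cloud of signed atoms on $T$. The sum of $v^\alpha$ over $v\in X_T$ is $2P_\alpha$ in even degree and zero in odd degree. Lemma~\ref{lem:moments} therefore lets us estimate the sum of any polynomial over $X_T$. We use this to search for points of $X_T$ that have few neighbors.

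Given $L\ge L^*$, set
\begin{gather*}
\bar L=\min\{L,m\},\quad d=\lceil\log_2m\rceil,\quad J=\lceil4\log(mn^2)\rceil,\quad h=2\lceil\log n\rceil+1,\quad B=4dR^2,\\
\beta=\frac1{2Jd^2\bar L},\qquad r=\frac\beta{6R},\qquad \delta=\min\Bigl\{\varepsilon,\frac\gamma5,\frac r4\Bigr\},\qquad j=\Bigl\lceil\frac{C\sqrt B\log^2n}{r}\Bigr\rceil.
\end{gather*}
Here $d$ bounds the size of the sets we use, $r$ is the resolution, $h$ is the number of neighbors we tolerate, and $\delta$ is the accuracy of a fragment.

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. For $|T|\le d$, $a=\min T$ and $z\in[-R,R]^T$, define
\begin{align*}
f_z(v)&=\bigl(\delta^2-\norm{v-z}^2\bigr)\,\mathsf T_j\Bigl(1+\frac{r^2/4-\norm{v-z}^2}{B}\Bigr)^2,\\
H_T(z)&=\Bigl(\sum_{v\in X_T}f_z(v)\,v_a^{\,b+b'}\Bigr)_{0\le b,b'\le h}.
\end{align*}
The entries of $H_T(z)$ are linear combinations of power sums of degree at most $D=4j+2h+2$. Algorithm~\ref{alg:assembly} estimates them from $p_0=n^{C'D}$ samples, where $C'$ is a large constant.

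\begin{algorithm}[ht]
\caption{Assembly from outliers}\label{alg:assembly}
\begin{algorithmic}
\STATE \textbf{Input:} incomplete samples and an integer $L\ge L^*$.
\FOR{each $T$ with $2\le|T|\le d$ that lies in at least $p_0$ masks}
\STATE Estimate $P_\alpha$ for all $\alpha$ of even degree at most $D$ supported in $T$.
\FOR{each $z$ in a $(\delta/2)$-net of $[-R,R]^T$}
\STATE Form the estimate $\widehat H_T(z)$. If $\lambda_{\max}(\widehat H_T(z))\ge2$, store the \emph{fragment} $(T,z)$.
\ENDFOR
\ENDFOR
\STATE \textbf{Glue:} join two fragments if their values on some common coordinate differ by at most $2\delta$.
\STATE For each resulting component that covers $[n]$, form a vector by copying each entry from any fragment of the component that contains it.
\STATE \textbf{Output:} the vectors whose first entry is positive.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:upper}
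For every mask distribution and every $L\ge L^*$, Algorithm~\ref{alg:assembly} uses $\exp(O(L\log^8n))$ samples and time, and w.h.p.\ returns a dictionary that is $\varepsilon$-close to $A$. It needs no other knowledge of the mask distribution.
\end{Theorem}

The proof, in Appendix~\ref{app:assembly}, has two ingredients.

\textbf{Extraction step.} Say that atom $i$ is \emph{exposed} on $T$ if at most $h$ other points of $X_T$ lie within distance $r$ of $A_{T,i}$. The test finds all exposed atoms, and it reports no false point even in the crowded part of the cloud.

\begin{Lemma}\label{lem:test}
Assume~\eqref{eq:typical}, $|T|\le d$ and $z\in[-R,R]^T$.
\begin{enumerate}
\item[(a)] If no point of $X_T$ is within $\delta$ of $z$, then $H_T(z)\preceq0$.
\item[(b)] If atom $i$ is exposed on $T$ and $z$ is within $\delta/2$ of $A_{T,i}$ or $-A_{T,i}$, then $\lambda_{\max}(H_T(z))\ge3$.
\end{enumerate}
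\end{Lemma}

\textbf{Connection step.} Fix an atom $i$, and let $U_a$ be the probability that a standard Gaussian exceeds $|A_{ai}|$ in absolute value. The $U_a$ are independent and uniform on $[0,1]$. We will check that another atom falls within $r$ of $A_{T,i}$ with probability at most $\prod_{a\in T}(\beta U_a)$. Call $T$ \emph{light} if this product is at most $1/m$.

\begin{Lemma}\label{lem:connect}
Let $\cF$ be a family of sets of size at most $d$. Suppose that for every cut, the members of $\cF$ that cross it satisfy $\sum\bar L^{|T|}\ge m$. If $U_1,\dots,U_n$ are independent and uniform, then the light members of $\cF$ form a connected cover with probability at least $1-n(3/4)^J$.
\end{Lemma}

\begin{proof}
Let $E_{a,q,l}$ be independent standard exponentials, for $a\in[n]$, $q\in[J]$ and $l\in[d]$. The variable $Jd\min_{q,l}E_{a,q,l}$ is again standard exponential. We may therefore take
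\[
U_a=1-\exp\bigl(-Jd\min_{q,l}E_{a,q,l}\bigr),\qquad\text{so that}\qquad \beta U_a\le\frac{E_{a,q,l}}{2d\bar L}\quad\text{for all }q,l.
\]
Say that $T=\{a_1<\dots<a_t\}\in\cF$ is \emph{found in round $q$} if
\begin{equation}\label{eq:found}
\prod_{l=1}^tE_{a_l,q,l}\le\frac{2d\bar L^t}{m}.
\end{equation}
A nonempty set that is found is light, because $\prod_{a\in T}\beta U_a\le(2d)^{1-t}/m$.

\emph{One cut in one round.} Fix a cut and a round $q$. For some $t\le d$, the family $\cC$ of crossing members of size $t$ has $|\cC|\ge m/(d\bar L^t)$. List each member in increasing order, and let $N(a_1,\dots,a_l)$ count the members that begin with $a_1,\dots,a_l$.

We choose a member greedily. Given $a_1,\dots,a_{l-1}$, let $a_l$ minimize
\[
E_{a,q,l}/N(a_1,\dots,a_{l-1},a)
\]
over those $a$ for which the denominator is positive. Conditionally on the earlier levels, this is a minimum of independent exponentials whose rates sum to $N(a_1,\dots,a_{l-1})$. Hence
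\[
Y_l=E_{a_l,q,l}\,\frac{N(a_1,\dots,a_{l-1})}{N(a_1,\dots,a_l)}
\]
is conditionally standard exponential, and $\E\prod_lY_l=1$. The counts telescope, giving $\prod_lE_{a_l,q,l}=|\cC|^{-1}\prod_lY_l$. By Markov's inequality, the chosen set satisfies~\eqref{eq:found} with probability at least $1/2$.

\emph{Merging components.} Let $c_q$ be the number of components into which the sets found in rounds $1,\dots,q$ divide $[n]$, with $c_0=n$. Condition on these rounds and suppose $c_q\ge2$. Each component is a cut, so it is crossed in round $q+1$ with probability at least $1/2$. If $X$ components are crossed, then $c_{q+1}\le c_q-X/2$. Thus the conditional mean of $c_{q+1}$ is at most $3c_q/4$. It follows that $\E[c_{q+1}-1]\le\frac34\E[c_q-1]$, and so $\Prob[c_J>1]\le n(3/4)^J$.
\end{proof}

\section{A Polynomial-Time Algorithm}\label{sec:poly}

If enough moments are available on a block $W$ of coordinates, all the atoms on $W$ can be found at once. Gaussian tails are then unnecessary. In this section we replace the Gaussian model in Assumption~\ref{as:dict} by the more general \emph{smoothed} model
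\[
A=M+\tau Z,\qquad \norm M_{\max}\le1,\quad n^{-K}\le\tau\le1,
\]
where $M$ is arbitrary and unknown, and $Z$ has independent $N(0,1)$ entries.

\begin{algorithm}[ht]
\caption{Assembly from blocks}\label{alg:blocks}
\begin{algorithmic}
\STATE \textbf{Input:} incomplete samples, a connected cover $\mathcal W$ with $|\mathcal W|<n$, and integers $t,u\ge1$.
\FOR{each $W\in\mathcal W$}
\STATE Fix $a\in W$. Fix a set $I$ of $m$ multi-indices of odd degree, each supported on $t$ coordinates of $W$ and with exponents at most $2u$.
\STATE Estimate $G_0=(P_{\alpha+\alpha'})$, $G_1=(P_{\alpha+\alpha'+2e_a})$ and $G_2=(P_{e_b+\alpha})$, where $\alpha,\alpha'\in I$ and $b\in W$.
\STATE For each vector $o$ in an orthonormal eigenbasis of $\widehat G_0^{-1/2}\widehat G_1\widehat G_0^{-1/2}$, store $(W,\pm\widehat G_2\widehat G_0^{-1/2}o)$.
\ENDFOR
\STATE \textbf{Output:} glue as in Algorithm~\ref{alg:assembly}, with $\delta=n^{-K}\gamma/5$.
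\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:blocks}
Let $\mathcal W$ be a connected cover chosen independently of $A$. Suppose every $W\in\mathcal W$ satisfies $\binom{|W|}{t}u^t\ge m$, and $\pi(T)\ge\rho$ for all $T\subseteq W$ with $|T|\le2t+1$. Then Algorithm~\ref{alg:blocks} uses $(nut)^{O(ut)}/\rho$ samples and time, and w.h.p.\ returns a dictionary that is $\varepsilon$-close to $A$.
\end{Theorem}

\begin{Corollary}\label{cor:poly}
A smoothed dictionary can be learned in polynomial time, from incomplete samples alone, in each of the following cases.
\begin{enumerate}
\item[(a)] For a constant $\kappa>0$, every cut is crossed with probability at least $1/\poly(n)$ by a mask with at least $n^\kappa$ entries. The mask distribution is otherwise arbitrary and unknown.
\item[(b)] Entries are revealed independently with probability at least $1/\poly(n)$.
\item[(c)] Each sample reveals three uniformly random entries, and $m=O(n)$.
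\end{enumerate}
\end{Corollary}

Part (a) covers two bands of polynomial width that share one coordinate. It also covers distributions under which no mask is ever seen twice.

\section{Lower Bounds}\label{sec:lower}

We return to Gaussian dictionaries. The bounds in this section apply to all estimators, including those that know the mask distribution and have unlimited time. They rest on one lemma about a single cut.

\begin{Lemma}\label{lem:cut}
Let $S$ be a cut, and let $\cG$ be a family of sets that cross $S$ and have size at most $w\le\sqrt m$. Put $\zeta=\Prob[\Gamma\text{ crosses }S,\ \Gamma\notin\cG]$. For $D\ge2$, let $Q$ count the multi-indices of degree at most $D$ whose support crosses $S$ and lies in a member of $\cG$. Take
\[
(\nu,\theta)=(\sigma^2,0),\qquad\text{or, if $g$ is Gaussian,}\qquad(\nu,\theta)=\bigl(k/8,\ we^{-ck/(w\log n)}\bigr).
\]
Suppose $\nu\ge1$ and $QD\log n\le cm$. Then any estimator based on $p$ samples is $\frac14$-close to $A$ with probability at most $o(1)+p\Delta$, where
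\[
\Delta=\zeta+k\Bigl(\frac{Cw\log n}{\nu}\Bigr)^{D/2}+k\theta.
\]
\end{Lemma}

\begin{Theorem}\label{thm:lower}
Let $L$ be an integer with $\log^7n\le L<L^*$. Suppose that $\sigma^2\ge\log^3n$, or that $g$ is Gaussian and $k\ge L$. Then any estimator based on at most $\exp(L^{2/3}/\log n)$ samples is $\frac14$-close to $A$ with probability $o(1)$.
\end{Theorem}

\begin{Corollary}\label{cor:dich}
Suppose that $\sigma^2\ge\log^3n$, or that $g$ is Gaussian and $k=n^{\Omega(1)}$. For every sequence of mask distributions, the following are equivalent.
\begin{enumerate}
\item[(i)] Some estimator is $\frac14$-close to $A$ w.h.p.\ from quasi-polynomially many samples.
\item[(ii)] Some algorithm is $n^{-K}$-close to $A$ w.h.p.\ in quasi-polynomial time.
\item[(iii)] $L^*\le\polylog(n)$.
\end{enumerate}
\end{Corollary}

Indeed, Theorem~\ref{thm:upper} shows that (iii) implies (ii), and (ii) implies (i). If (iii) fails, then for each fixed $b\ge8$ Theorem~\ref{thm:lower} applies along a subsequence with $L=\lceil\log^bn\rceil$. So (i) fails.

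For contiguous windows, and for short lists of masks, we can locate the polynomial threshold as well. If a list of masks is a connected cover, define its \emph{bottleneck width} $w^*$ as the largest $w$ for which the masks of size at least $w$ still form a connected cover.

\begin{Theorem}\label{thm:windows}
Fix $\kappa\in(0,1/2]$. Suppose that $\sigma^2\ge n^\kappa$, or that $g$ is Gaussian and $k\ge n^\kappa$. Let $\Gamma$ be uniform on a connected cover that either consists of intervals or has at most $m^{1-\kappa}$ members. There is a constant $\kappa'>0$ such that, for $\log^2n\le w^*\le n^{\kappa'}$, the optimal sample size and time for $\frac14$-close recovery are both
\[
n^{\Theta(\log n/\log w^*)}.
\]
Over the whole range of $w^*$, each of them is polynomial if and only if $w^*=n^{\Omega(1)}$.
\end{Theorem}

\appendix

\section{Analysis of Algorithm~\ref{alg:assembly}}\label{app:assembly}

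\subsection{Estimating power sums}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Fix $A$, and let $v=gA_i$ with $i$ uniform. Then $P_\alpha=m\,\E v^\alpha/\E g^{|\alpha|}$, and $\E g^{|\alpha|}\ge1$ by Jensen's inequality.

The vector $y$ is a sum of $k$ independent copies of $v$ and the noise. Hence each joint cumulant of $y$ is $k$ times that of $v$, except that $\sigma^2$ is added to the variances. Recall that a joint moment is the sum, over set partitions, of products of cumulants. A joint cumulant is the same kind of sum of products of moments, with coefficient $(-1)^{b-1}(b-1)!$ for a partition into $b$ blocks.

Composing these formulas expresses $\E v^\alpha$ as a known polynomial in $\sigma^2$ and the at most $2^D$ moments $\E y^{\alpha'}$ with $\alpha'\le\alpha$. Its coefficients have absolute sum $D^{O(D)}$. In each term the orders of the factors add up to $|\alpha|$, where $\sigma^2$ has order two.

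Both $\sigma$ and $(\E y_a^{2D})^{1/(2D)}$ are at most some $\Lambda=(nD)^{O(1)}$. An error of at most $\eta'\le1$ in each moment therefore changes the value of $P_\alpha$ by at most $(nD)^{O(D)}\eta'$. Each $y^{\alpha'}$ has variance at most $\Lambda^{2D}$. Chebyshev's inequality for the empirical moments and a union bound finish the proof.
\end{proof}

\subsection{Analysis of the extraction step}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Identify a univariate polynomial $q$ of degree at most $h$ with its coefficient vector. Then
\[
q^\top H_T(z)q=\sum_{v\in X_T}f_z(v)\,q(v_a)^2.
\]
In case (a) every term is nonpositive.

For (b), let $v^*=\pm A_{T,i}$ be within $\delta/2$ of $z$. Since $X_T$ is symmetric, at most $h$ other points lie within $r$ of $v^*$. Let $q$ be the monic polynomial whose roots are their $a$-th coordinates. These points contribute zero. By~\eqref{eq:typical}, $q(v_a^*)^2\ge\gamma^{2h}$. Also, $\norm q$ and all values $|q(v_a)|$ are at most $(2R)^h$.

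Each remaining point $v\ne v^*$ has $r^2/4\le\norm{v-z}^2\le B$. The argument of $\mathsf T_j$ then lies in $[0,1]$, so $f_z(v)\ge-B$.

At $v^*$ the argument is at least $1+r^2/(8B)$. The inequality $\mathsf T_j(1+t)\ge\frac12(1+\sqrt{2t})^j$, valid for $t\ge0$, gives
\[
q^\top H_T(z)q\ge\frac3{16}\delta^2\gamma^{2h}\Bigl(1+\frac r{2\sqrt B}\Bigr)^{2j}-2mB(2R)^{2h}.
\]
We have $h\log(2R/\gamma)+\log(mB/\delta)=O(\log^2n)$. If the constant in $j$ is large enough, the right side is at least $3(2R)^{2h}\ge3\norm q^2$.
\end{proof}

\subsection{Every atom is exposed on a connected cover}

\begin{Lemma}\label{lem:exposed}
Let $L\ge L^*$ and $\cF=\{T\in\cF_L:2\le|T|\le d\}$. W.h.p., for every $i$, the members of $\cF$ on which atom $i$ is exposed form a connected cover.
\end{Lemma}

\begin{proof}
We first check the hypothesis of Lemma~\ref{lem:connect} for a cut $S$.
\begin{itemize}
\item If $L>m$, any crossing member of $\cF_L$ contains a crossing pair, which has weight $\bar L^2\ge m$.
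\item If some crossing member has more than $d$ elements, it contains a crossing $d$-subset, which has weight at least $2^d\ge m$.
\item Otherwise the total weight is $\capa_L(S)\ge m$.
\end{itemize}
By the choice of $J$, the light sets of a fixed atom $i$ form a connected cover except with probability $1/(mn)$. Condition on a column $A_i$ for which this holds and $\norm{A_i}_{\max}\le R$. Choose a connected cover of fewer than $n$ light sets.

Let $Z$ be a standard Gaussian with density $\varphi$. The Mills ratio bound gives $U_a\ge2\varphi(A_{ai})/(1+|A_{ai}|)$. Since $rR\le1$,
\[
\Prob[|Z-A_{ai}|\le r]\le2r\,\varphi(A_{ai})\,e^{r|A_{ai}|}\le er(1+R)U_a\le\beta U_a.
\]
Fix a chosen set $T$. For each $i'\ne i$, the probability that $A_{T,i'}$ or $-A_{T,i'}$ is within $r$ of $A_{T,i}$ is therefore at most $2/m$. These events are independent. With $h_0=\lceil\log n\rceil$, at least $h_0$ of them occur with probability at most $2^{h_0}/h_0!=n^{-\omega(1)}$.

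Otherwise at most $2h_0+1=h$ other points of $X_T$ are within $r$, counting $-A_{T,i}$. A union bound over the chosen sets and the atoms completes the proof.
\end{proof}

\subsection{Gluing}

\begin{Lemma}\label{lem:glue}
Suppose that in each row the numbers $\pm A_{ai}$ are at least $5\delta$ apart. Suppose each fragment is entrywise within $\delta$ of the restriction of a signed atom, and the fragments of each signed atom form a connected cover. Then the gluing step returns a dictionary that is $\delta$-close to $A$.
\end{Lemma}

\begin{proof}
On a common coordinate, fragments of one signed atom differ by at most $2\delta$, and fragments of different signed atoms differ by at least $3\delta$. The components thus correspond exactly to the $2m$ signed atoms, and each covers $[n]$. Since $|A_{1i}|>\delta$, exactly one sign of each atom is kept.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
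We have $\sqrt B=O(\log n)$ and $1/r=O(\bar L\log^{3.5}n)$. Hence $\log^2n\le D=O(\bar L\log^{6.5}n)$, and both $D$ and $1/\delta$ are polynomial in $n$. There are $\exp(O(\log^2n))$ sets $T$, multi-indices $\alpha$ and net points $z$ in total.

Each entry of $H_T(z)$ is a combination of power sums whose coefficients have absolute sum $n^{O(D)}$. Condition on the masks, which are independent of the values. If $C'$ is large enough, Lemma~\ref{lem:moments} and a union bound give, w.h.p.,
\[
\norm{\widehat H_T(z)-H_T(z)}\le1\quad\text{for all $T$ and $z$ examined.}
\]
Take $\lceil2e^Lp_0\rceil$ samples. By the Chernoff bound, w.h.p.\ every $T\in\cF_L$ with $2\le|T|\le d$ is examined.

By Lemma~\ref{lem:test}(a), each stored fragment is within $\delta$ of a signed atom. By Lemmas~\ref{lem:test}(b) and~\ref{lem:exposed}, the fragments of each signed atom form a connected cover. Lemma~\ref{lem:glue} now gives the accuracy. The sample size and time are $\exp(O(L+D\log n))=\exp(O(L\log^8n))$.
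\end{proof}

\section{Analysis of Algorithm~\ref{alg:blocks}}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
As in~\eqref{eq:typical}, w.h.p.\ $\norm A_{\max}\le n$ and the numbers $\pm A_{ai}$ in each row are at least $\tau\gamma\ge5\delta$ apart.

Fix $W$ and put $D=4ut+2$. There are $\frac12\binom{|W|}t(2u)^t\ge m$ admissible multi-indices, so $I$ exists. Each required power sum has even degree at most $D$ and involves at most $2t+1$ coordinates of $W$.

\emph{Exact moments.} Let $V=(A_i^\alpha)_{\alpha\in I,\,i\in[m]}$. Then
\[
G_0=VV^\top,\qquad G_1=V\diag(A_{ai}^2)V^\top,\qquad G_2=A_WV^\top.
\]
If $V$ is invertible, then $O=G_0^{-1/2}V$ is orthogonal and
\[
G_0^{-1/2}G_1G_0^{-1/2}=O\diag(A_{ai}^2)O^\top,\qquad G_2G_0^{-1/2}O=A_W.
\]
The eigenvalues $A_{ai}^2$ are at least $(\tau\gamma)^2$ apart. With exact moments, the algorithm therefore stores exactly the vectors $\pm A_{W,i}$.

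\emph{Conditioning.} Fix all atoms except $A_i$, and take a unit vector $b$ orthogonal to the other columns of $V$. The distance from column $i$ to their span is at least $|f(A_i)|$, where $f(v)=\sum_{\alpha\in I}b_\alpha v^\alpha$.

Expand $f$ in the orthonormal Hermite polynomials of $(v-M_i)/\tau$. There are at most $(n+1)^D$ of them with degree at most $D$. The coefficients of each in the monomials of $v$ have absolute sum $(nD)^{O(D)}$. Since $\norm b=1$, it follows that $\E f(A_i)^2\ge(nD)^{-O(D)}$.

For a polynomial $f$ of degree at most $D$ in Gaussian variables, the Carbery--Wright inequality~\cite{CW} states that $\Prob[|f|\le\eta(\E f^2)^{1/2}]\le CD\eta^{1/D}$. Apply it with $\eta=(Dmn^2)^{-D}$, and take a union bound over $i$ and $W$. W.h.p.\ all the distances are at least $(nD)^{-O(D)}$. The least singular value of $V$ is at least the smallest distance divided by $\sqrt m$, so it is also at least $(nD)^{-O(D)}$.

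\emph{Perturbation.} We now know that $\norm{G_0}$, $\norm{G_1}$, $\norm{G_2}$ and $\norm{G_0^{-1}}$ are at most $(nD)^{O(D)}$. The map $G\mapsto G^{-1/2}$ is $\lambda^{-3/2}$-Lipschitz on matrices $G\succeq\lambda I$. By the Davis--Kahan theorem, a perturbation of norm $\eta$ moves an eigenvector by $O(\eta/\mathrm{gap})$, up to sign. Accuracy $(nD)^{-CD}$ in the power sums thus gives accuracy $\delta$ in every fragment.

By Lemma~\ref{lem:moments} and the Chernoff bound, $(nD)^{O(D)}/\rho$ samples achieve this w.h.p. Lemma~\ref{lem:glue} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
For (b), use $\mathcal W=\{[n]\}$, $u=1$ and a large constant $t$. For (c), use the same cover with $t=1$ and $u=\lceil m/n\rceil$.

For (a), let $\rho_0$ be the lower bound on the crossing probability. Take $u=1$ and a constant $t$ with $\binom{\lceil n^\kappa\rceil}t\ge m$. Draw $q=\lceil n^2/\rho_0\rceil$ masks and keep those of size at least $n^\kappa$. Until they form a connected cover, each draw merges two components with probability at least $\rho_0$. By Markov's inequality they form one with probability at least $1-1/n$, and we prune it to fewer than $n$ sets.

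The probability that some drawn mask contains a set $T$ with $|T|\le2t+1$ and $\pi(T)<\rho$ is at most $q(n+1)^{2t+1}\rho$. Choose $\rho=1/\poly(n)$ to make this at most $1/n$, and apply Theorem~\ref{thm:blocks} to fresh samples.
\end{proof}

\section{Sample Complexity Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:cut}}

We may assume $|S|\le n/2$. Fix $a_0\in S$. Call a dictionary \emph{typical} if:
\begin{enumerate}
\item[(T1)] its entries are at most $R$ in absolute value;
\item[(T2)] restricted to $[n]\setminus S$, its $2m$ signed columns are more than $1/2$ apart in $\norm\cdot_{\max}$;
\item[(T3)] at most $m/4$ entries of row $a_0$ lie in $[-1/4,1/4]$;
\item[(T4)] $A_TA_T^\top\succeq(m/2)I$ whenever $|T|\le w$.
\end{enumerate}
A Gaussian dictionary is typical w.h.p. Property (T1) is part of~\eqref{eq:typical}. Property (T2) fails with probability at most $4m^2e^{-cn}$. For (T3), each entry lies in the interval with probability below $1/5$. For (T4), use $\Prob[\sigma_{\min}(A_T)<\sqrt m-\sqrt w-t]\le e^{-t^2/2}$~\cite{Ver} with $t=\sqrt m/5$, and a union bound over at most $(n+1)^w$ sets.

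For $\omega\in\{\pm1\}^m$, let $A^\omega$ be obtained by multiplying $A_{S,i}$ by $\omega_i$ for every $i$. If $\omega$ is uniform, then $A^\omega$ is again a Gaussian dictionary. We fix $A$ and consider those $\omega$ for which $A^\omega$ is typical.

\emph{Step 1: few classes.} For each of the $Q$ crossing multi-indices, round the moment
\[
\E g^{|\alpha|}\cdot\frac1m\sum_i(A_i^\omega)^\alpha
\]
down to a multiple of $\eta=n^{-C_1D}$. Here $C_1$ is large enough that $(n+1)^D\eta\le\nu^{-D/2}$. Group the sign vectors by their rounded moments. If $Q\ge1$, then $D\le m$, and by (T1) each moment is at most $n^{O(D)}$ in absolute value. So there are at most $n^{O(DQ)}\le2^{m/2}$ classes, provided $c$ is small.

\emph{Step 2: dictionaries in one class give similar data.} Let $A',A''$ be typical and in the same class. We show that their one-sample laws are within $\Delta$ in total variation.

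On a mask that does not cross $S$, their columns agree up to sign. The laws are then equal, because $g$ is symmetric. Crossing masks outside $\cG$ contribute at most $\zeta$.

Now fix a mask $T\in\cG$. Let $v'=gA'_{T,i}$ and $v''=gA''_{T,i}$, with $i$ uniform. Their non-crossing moments agree, and their crossing moments of degree at most $D$ differ by at most $\eta$. Let $\varphi_\nu$ be the density of $N(0,\nu I)$ on $\R^T$. Derivatives of $\varphi_\nu$ are Hermite polynomials times $\varphi_\nu$, so Cauchy--Schwarz gives
\[
\norm{\partial^\alpha\varphi_\nu}_{L^1}\le\sqrt{\alpha!}\,\nu^{-|\alpha|/2},\qquad
\norm{(v\cdot\nabla)^D\varphi_\nu}_{L^1}\le\sqrt{D!}\,\norm v^D\nu^{-D/2}.
\]
Expand $\varphi_\nu(\cdot-v)$ in $v$ through degree $D-1$, with integral remainder. Since $\nu\ge1$, we obtain
\begin{align*}
\norm{\E\varphi_\nu(\cdot-v')-\E\varphi_\nu(\cdot-v'')}_{L^1}
&\le(n+1)^D\eta+\frac{\E\norm{v'}^D+\E\norm{v''}^D}{\nu^{D/2}\sqrt{D!}}\\
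&\le\nu^{-D/2}+2\Bigl(\frac{eK^2wR^2}\nu\Bigr)^{D/2}\le\Bigl(\frac{Cw\log n}\nu\Bigr)^{D/2}.
\end{align*}
Replace the $k$ summands of $y_T$ one at a time, changing a copy of $v'$ into a copy of $v''$. If $\nu=\sigma^2$, the noise supplies the Gaussian smoothing, and each replacement costs at most the bound just proved.

If $g$ is Gaussian and $\nu=k/8$, condition on the indices of the other $k-1$ summands. Their sum is Gaussian. Its covariance $\Sigma$ is a sum of independent positive semidefinite matrices of norm at most $wR^2$. By (T4), $\mu:=\lambda_{\min}(\E\Sigma)\ge(k-1)/2$. The matrix Chernoff bound~\cite{Tropp} gives
\[
\Prob[\lambda_{\min}(\Sigma)\le\mu/2]\le w\exp\bigl(-\mu/(8wR^2)\bigr)\le\theta.
\]
Outside this event $\Sigma\succeq\nu I$, so the other summands supply the smoothing. Each replacement now costs at most $\theta$ more. Summing over the $k$ replacements proves the claim.

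\emph{Step 3: one output fits few sign vectors.} Suppose $\widehat A$ is $\frac14$-close to two typical dictionaries $A^\omega$ and $A^{\omega'}$. Then these are within $1/2$ of each other under a signed permutation. They agree outside $S$, so by (T2) that signed permutation is the identity. Hence $\omega_i=\omega_i'$ whenever $|A_{a_0i}|>1/4$. By (T3), a given output succeeds for at most $2^{m/4}$ sign vectors.

\emph{Conclusion.} Choose one representative in each class. Replacing the law of the $p$ samples by that of the representative changes each success probability by at most $p\Delta$. After this replacement, the success probabilities within a class sum to at most $2^{m/4}$. Averaging over $\omega$ and $A$, the success probability is at most
\[
o(1)+p\Delta+2^{-m}\,2^{m/2}\,2^{m/4}=o(1)+p\Delta.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $L<L^*$, some cut $S$ has $\capa_L(S)<m$. Let $\cG$ consist of the members of $\cF_L$ that cross $S$. Each has $2^{|T|}<m$, so it has fewer than $d=\lceil\log_2m\rceil$ elements. Take $w=d$.

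A crossing mask outside $\cG$ contains a set $T$ with $|T|\le d$ and $\pi(T)<e^{-L}$. Indeed, take the mask itself if it has at most $d$ elements, and any crossing $d$-subset otherwise. Hence $\zeta\le(n+1)^de^{-L}$.

Let $D=\lfloor(cL^2/\log n)^{1/3}\rfloor\le L$. Every multi-index counted by $Q$ has its support in $\cG$, and every member of $\cG$ has at least two elements. Therefore
\[
Q\le\sum_{T\in\cG}D^{|T|}\le(D/L)^2\capa_L(S)\le(D/L)^2m,
\]
and $QD\log n\le cm$.

In both cases of the theorem $\nu\ge\log^3n$, so $Cw\log n/\nu=o(1)$. In the Gaussian case $\theta\le d\exp(-\Omega(L/\log^2n))$. Since $L\ge\log^7n$, each of the three terms of $\Delta$ is at most $e^{-D}$ for large $n$. Finally $D-L^{2/3}/\log n\to\infty$, so $p\Delta=o(1)$ and Lemma~\ref{lem:cut} applies. \qed

\subsection{Proof of Theorem~\ref{thm:windows}}

\emph{Upper bound.} Let $w^*\ge\log^2n$, and put $t=\lceil2\log m/\log w^*\rceil$. For large $n$ we have $t\le\sqrt{w^*}$, so $\binom{w^*}t\ge(w^*)^{t/2}\ge m$. Each mask has probability at least $1/\poly(n)$. Apply Theorem~\ref{thm:blocks} with $u=1$ to a connected cover by masks of size at least $w^*$. This takes $n^{O(\log n/\log w^*)}$ samples and time.

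\emph{Lower bound.} Let $w=\max\{w^*,\lceil\log^2n\rceil\}$, and suppose $w\le n^{\kappa'}$. By the definition of $w^*$, some cut is crossed only by masks of size at most $w$.

For intervals, we can take this cut to be $\{1,\dots,a\}$ for some $a$. Otherwise every consecutive pair would lie in an interval longer than $w$, and those intervals would form a connected cover. Such a cut is crossed by at most $w^2$ intervals.

Thus, if $\kappa'$ is small, the family $\cG$ of all crossing masks has at most $m^{1-\kappa}$ members in both cases, and $\zeta=0$. Put
\[
D=\Bigl\lfloor\frac{\kappa\log m}{2\log(w+1)}\Bigr\rfloor.
\]
Then $Q\le m^{1-\kappa}(w+1)^D\le m^{1-\kappa/2}$, so $QD\log n\le cm$ for large $n$.

Choose $\kappa'$ small enough that $D\ge8K/\kappa$ and $Cw\log n/\nu\le n^{-\kappa/2}$. Then
\[
\Delta\le n^{K-\kappa D/4}+\exp(-n^{\Omega(1)})\le2n^{-\kappa D/8}.
\]
By Lemma~\ref{lem:cut}, $n^{\Omega(\log n/\log w)}$ samples are necessary. This matches the upper bound in the stated range. It is superpolynomial along any subsequence on which $w^*=n^{o(1)}$, while the upper bound is polynomial when $w^*=n^{\Omega(1)}$. \qed

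\end{document}
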